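# Monte Carlo Co-Ordinate Ascent Variational Inference with Short Warm-Started Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo Co-ordinate Ascent Variational Inference (MC-CAVI) replaces intractable expectations by averages over $N$ steps of a Markov chain. Its justification lets $N\to\infty$, yet it is run with $N$ as small as 10, each chain resuming where it last stopped. We ask whether this algorithm is stable when its chains are far from mixed. For strongly log-concave targets, with hard convex constraints within blocks and Langevin kernels, we prove a global, time-uniform error bound for every $N$. The bound attains the Monte Carlo rate up to a logarithm. For other kernels we give a sharp spectral criterion for linear stability, which reversible kernels satisfy for every $N$. The systematic-scan Gibbs sampler can violate it. For every $N\ge2$ we construct a two-block Gaussian target on which MC-CAVI diverges exponentially, almost surely, although exact CAVI converges arbitrarily fast and $N=1$ is stable. Monte Carlo EM diverges on the same example. A simple change to the restart rule removes the instability.

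## 1 Introduction

Mean-field Variational Inference (VI) approximates a density $p(z)\propto e^{-V(z)}$, on $\mathsf S_1\times\cdots\times\mathsf S_b$, by the product density $q=\prod_iq_i$ that maximises the evidence lower bound
$$\mathrm{ELBO}(q)=-\mathbb E_q[V(z)]-\mathbb E_q[\log q(z)].$$
Co-ordinate Ascent VI (CAVI) cycles through the updates $q_i\propto\exp\{-\mathbb E_{-i}[V]\}$, where $\mathbb E_{-i}$ integrates out the other blocks. No such update can decrease the ELBO.

The MC-CAVI algorithm of Ye et al. (2019) estimates intractable expectations from $N$ steps of Markov chain Monte Carlo (MCMC). This is attractive under hard constraints, since the constrained variables can be put in one block and no normalising constant is needed. Those authors prove that the algorithm, started near an isolated maximiser, visits any given neighbourhood of it with probability tending to one as $N\to\infty$. Their constrained example and their spectroscopy application both use $N=10$, with co-ordinate-wise samplers. In the former they specify that each run starts from the end of the preceding one.

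With such short runs, the algorithm need not be a small perturbation of CAVI. A block reports the *average* of its run to the other blocks, but continues from the *last* state. The report therefore lags behind the chain. Can this lag destabilise the algorithm, and how long must the runs be to prevent that?

Our contributions are the following.

(i) With Langevin kernels and a strongly log-concave target, runs of any length are safe. The ELBO error decays geometrically, from any start, to the level of the Monte Carlo error up to a logarithm (Theorem 1).

(ii) For other kernels we determine the spectral region that guarantees linear stability. It contains the spectrum of every reversible kernel with an absolute spectral gap. Without reversibility, a run length $N\ge2$ must in the worst case be of the order of the relaxation time (Theorem 2).

(iii) With systematic-scan Gibbs kernels, the algorithm can diverge almost surely on a Gaussian target with two nearly independent blocks (Theorem 3). Restarting each chain from a random state of its previous run prevents this (Proposition 1).

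**Remark 1 (Earlier Work).** Rates for exact CAVI are given by Arnese and Lacker (2024), Lavenant and Zanella (2024) and Caprio et al. (2026). We share their optimal transport viewpoint. The analysis of Ye et al. (2019) follows that of Monte Carlo EM by Chan and Ledolter (1995). Fort and Moulines (2003) allow MCMC in the E-step, with sample sizes tending to infinity. Persistent chains of fixed length are treated by Kuhn and Lavielle (2004) and De Bortoli et al. (2021), with the outer update damped by a small step size. The particle methods of Du et al. (2024) and Nguyen and Vu (2026) have time-uniform guarantees. They average over the current positions of many particles, so the lag does not arise. We know of no earlier stability theory for undamped averages along warm-started runs of arbitrary fixed length. Gaussian Gibbs samplers can diverge when blocks are updated in parallel (Johnson et al., 2013), but all updates here are sequential.

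Section 2 defines the algorithm and states the general results. Section 3 gives the Gibbs sampling examples, and Section 4 concludes. The proofs are in the Appendices.

## 2 Warm-Started MC-CAVI

### 2.1 Description of the Algorithm

Let $\mathcal I$ be the set, possibly empty, of blocks whose expectations are available exactly. The remaining blocks are called *sampled*. For each of them we have Markov kernels $P_{i,q}$, where $P_{i,q}$ leaves $q$ invariant. Every block holds a reported measure $\hat\mu_i$, and a sampled block also holds a state $X_i$.

**Algorithm 1.** Fix points $X_{i,0}\in\mathsf S_i$ and probability measures $\hat\mu_{i,0}$ on $\mathsf S_i$. For $k\ge1$ and $i=1,\dots,b$:

1. Let $\hat\mu_{-i}$ be the product of the latest reports of the other blocks, and set
$$f_{i,k}(z_i)=\int V(z_i,z_{-i})\,\hat\mu_{-i}(dz_{-i}),\qquad q_{i,k}\propto e^{-f_{i,k}}\ \text{ on }\mathsf S_i .$$
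2. If $i\in\mathcal I$, set $\hat\mu_{i,k}=q_{i,k}$.
3. Otherwise, run $P_{i,q_{i,k}}$ from $X_{i,k-1}$ to obtain $X^{(1)},\dots,X^{(N)}$, and set
$$\hat\mu_{i,k}=\frac1N\sum_{n=1}^N\delta_{X^{(n)}},\qquad X_{i,k}=X^{(N)}.$$

The output of sweep $k$ is $q^{(k)}=\prod_iq_{i,k}$. Under the factorisation condition of Ye et al. (2019), step 1 needs only sample averages of finitely many statistics per block, as in their examples.

To separate the lag from the sampling error, we also consider the *noise-free recursion*. It replaces the state $X_i$ by a law $\nu_i$, and step 3 by
$$\hat\mu_{i,k}=\frac1N\sum_{n=1}^N\nu_{i,k-1}P_{i,q_{i,k}}^n,\qquad \nu_{i,k}=\nu_{i,k-1}P_{i,q_{i,k}}^N .$$
This corresponds to infinitely many parallel chains, each still of length $N$. On Euclidean spaces, all initial measures are taken to have finite second moments.

### 2.2 Theoretical Justification for Log-Concave Targets

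**Assumption 1 (Log-Concave Target, Langevin Kernels).** Each $\mathsf S_i\subseteq\mathbb R^{m_i}$ is closed and convex, with non-empty interior. The function $V$ is $\alpha$-strongly convex on $\mathbb R^m$, $m=\sum_im_i$, and $\nabla V$ is $\kappa\alpha$-Lipschitz. For $q\propto e^{-f}$, the kernel $P_{i,q}$ is the time-$h$ transition of
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t,$$
normally reflected at the boundary of $\mathsf S_i$.

By lower semicontinuity and compactness of the sublevel sets of relative entropy, the ELBO has a maximiser $q^*$. It is a fixed point of CAVI. Write $W$ for the quadratic Wasserstein distance, and set
$$\Delta(q)=\mathrm{ELBO}(q^*)-\mathrm{ELBO}(q),\qquad N_e=N\tanh(\alpha h/2),\qquad w=\lceil1/(\alpha Nh)\rceil .$$
Here $N_e$ is the effective sample size of a run with autocorrelation $e^{-\alpha h}$, and $w$ is the number of sweeps in one relaxation time.

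The lag is controlled by a geometric property of the diffusion.

**Lemma 1.** *Let $\mu_t$ be the law at time $t$ of a diffusion as in Assumption 1, with $f$ fixed. Then*
$$W(\mu_t,\mu_T)\le(1-t/T)\,W(\mu_0,\mu_T),\qquad 0\le t\le T .$$

This is a quantitative form of the self-contraction of convex gradient flows (Daniilidis et al., 2010). It implies that the average lag of a run is at most half the distance between its endpoints. The constant one half is exactly what we need to construct a Lyapunov function for all run lengths.

**Theorem 1.** *Let Assumption 1 hold. For every $N\ge1$, $h>0$ and $k\ge1$, Algorithm 1 satisfies*
$$\frac1w\sum_{l=k+1}^{k+w}\mathbb E\,\Delta(q^{(l)})\le C_0\,e^{-k/(Cw)}+C\,m\,\frac{\log(2+N_e)}{1+N_e}.$$
*The constant $C$ depends only on $\kappa$ and $b$, and does so polynomially. The constant $C_0$ is finite for every initialisation and does not depend on $k$. For the noise-free recursion the last term is absent, so $q^{(k)}\to q^*$ geometrically for every $N$ and $h$.*

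When $\alpha Nh\ge1$ we have $w=1$, and the bound applies to each iterate. However short the runs, the long-run error is at most of order $m$.

**Remark 2 (Sharpness).** The order $m/N_e$ cannot be improved for $N_e\ge1$. Take two unconstrained blocks of equal dimension, the first one sampled, with $V=\frac12|z|^2+\frac12\langle z_1,z_2\rangle$. The mean of $q_{2,k}$ is $-\frac12$ times the average of the first block's run. Each co-ordinate of that average has conditional variance $N^{-2}\coth(h/2)\sum_{j=1}^N(1-e^{-jh})^2$, which is of order $1/N_e$.

### 2.3 Applicability of Other Kernels

We consider two settings that lead to the same linear recursion.

**Assumption 2 (Gaussian Target).** After an affine change of variables within blocks, $p=\mathrm N(0,Q^{-1})$ with $Q_{ii}=I$. For $q=\mathrm N(c,I)$, the kernel $P_{i,q}$ is
$$X\mapsto c+K_i(X-c)+\mathrm N(0,I-K_iK_i^\top),\qquad \|K_i\|<1 .$$

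**Assumption 3 (General Target Near a Maximiser).** The spaces $\mathsf S_i$ carry finite reference measures, and $V$ is bounded. At a CAVI fixed point $q^*$, the Hessian of $-\mathrm{ELBO}$,
$$\langle y,Qy\rangle=\sum_i\|y_i\|^2+\sum_{i\ne j}\int Vy_iy_j\,dq^*,$$
is positive definite on mean-zero functions $y_i\in L^2(q_i^*)$. As an operator on densities in $L^2(q_i^*)$, $P_{i,q}$ converges in norm to $P_{i,q_i^*}$ when $\sup|\log(q/q_i^*)|\to0$. The restriction $K_i$ of the limit to mean-zero functions has $\|K_i\|<1$.

The continuity requirement holds for Gibbs updates, for Metropolis–Hastings updates with fixed proposals, and for their mixtures and compositions. Indeed, conditional densities and acceptance probabilities change by factors uniformly close to one. In both settings, a reversible kernel has self-adjoint $K_i$. We set $K_i=0$ for $i\in\mathcal I$.

Let $a_N(\zeta)=N^{-1}\sum_{n=1}^N\zeta^n$. Define a linear map $\mathcal M:(x,y)\mapsto(x',y')$ by
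$$c_i=-\sum_{j<i}Q_{ij}y_j'-\sum_{j>i}Q_{ij}y_j,\qquad x_i'=c_i+K_i^N(x_i-c_i),\qquad y_i'=c_i+a_N(K_i)(x_i-c_i).\tag{1}$$
The variables $x_i$, $y_i$ and $c_i$ represent the last state, the report and the variational factor.

**Definition 1.** The algorithm is *stable* if the spectral radius of $\mathcal M$ is less than one, and *unstable* if it is greater than one.

**Lemma 2.**

*(i) Under Assumption 2, let $s_k$ collect the states and the reported means after sweep $k$. If the algorithm is stable, the law of $s_k$ converges geometrically in $W$ to a centred Gaussian law that does not depend on the start. If it is unstable and $N\ge2$, then from every start, almost surely,*
$$\liminf_k|s_k|^{1/k}>1,\qquad\limsup_k\Delta(q^{(k)})^{1/k}>1 .$$

*(ii) Under Assumption 3, if the algorithm is stable, the noise-free recursion converges geometrically to $q^*$ from all initial densities in an $L^2$-neighbourhood of it.*

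Stability is governed by the function
$$\gamma_N(\zeta)=|a_N(\zeta)|+|a_N(\zeta)-\zeta^N| .$$
We call $\tau(K)=1/\log(1/\|K\|)$ the relaxation time of $K$.

**Theorem 2.** *Under Assumption 2 or 3, the algorithm is stable if each sampled block satisfies (i) or (ii).*

*(i) $K_i$ is a normal operator and $\gamma_N<1$ on its spectrum. For a reversible kernel, this holds for every $N$.*

*(ii) $N=1$, or $N\ge2\tau(K_i)$.*

*These conditions are sharp in the following sense.*

*(iii) Let $K$ be a real matrix with $\|K\|<1$ and an eigenvalue at which $\gamma_N>1$. In Assumption 2, take all $K_i=K$ and $Q=\{(1-\varrho)I_b+\varrho\mathbf 1\mathbf 1^\top\}\otimes I$. For every large $b$, the algorithm is unstable when $\varrho<1$ is close enough to one.*

*(iv) Such a matrix $K$, with $\tau(K)=\tau$, exists whenever $2\le N\le0.48\,\tau$.*

### 2.4 Restart Rule and Sample Size

For reversible kernels, Theorem 2 places no condition on $N$, which can be chosen for accuracy alone. A Gibbs sweep becomes reversible if it is followed by the same sweep in reverse order.

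One can also keep the kernel and change the restart rule. Under *random restart*, each run after the first begins from one of the $N$ states of the previous run, chosen uniformly and independently. In the noise-free recursion, this sets $\nu_{i,k}=\hat\mu_{i,k}$.

**Proposition 1.** *With random restart, the following hold for every $N$.*

*(i) For any target and any invariant kernels, no update of the noise-free recursion after the first sweep decreases $\mathrm{ELBO}(\prod_i\hat\mu_i)$, provided this is finite and the updates are well defined.*

*(ii) Under Assumption 2, $\sup_k\mathbb E\,\Delta(q^{(k)})<\infty$.*

Part (i) is an instance of the partial updates of Neal and Hinton (1998). Restarting from a random inner iterate is also used in optimisation (Johnson and Zhang, 2013).

## 3 Examples – Systematic-Scan Gibbs Kernels

For a Gaussian law with precision $\Lambda$, a systematic Gibbs sweep acts on the mean as the Gauss–Seidel matrix of $\Lambda$ (Roberts and Sahu, 1997). After whitening, this matrix is a product of orthogonal projections onto hyperplanes with trivial intersection. Its norm is therefore less than one, and Assumption 2 holds.

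### 3.1 Example 1: Two Weakly Dependent Blocks

Fix $N\ge2$ and put $s=1-3/(4N)$. Let $(z_1,z_2)\in\mathbb R^d\times\mathbb R^d$ be centred Gaussian, with precision
$$\begin{pmatrix}\Lambda&\varrho\Lambda\\\varrho\Lambda&\Lambda\end{pmatrix},\qquad\Lambda_{jl}=s^2+(1-s^2)\cos\frac{2\pi(j-l)}d+\epsilon\,\mathbb I[j=l].\tag{2}$$
The matrix $\Lambda$ is the posterior precision of a ridge regression with three observations and $d$ covariates. Block 1 is exact, and block 2 is sampled with $N$ systematic Gibbs sweeps.

**Theorem 3.** *For every $N\ge2$ and every sufficiently small $\varrho>0$, there exist $d$ and $\epsilon>0$ for which Algorithm 1 is unstable on the target (2). It therefore diverges exponentially, almost surely, from every start.*

On this target, exact CAVI contracts the error in the means by $\varrho^2$ per sweep. By Theorem 2, the same implementation is stable with one Gibbs sweep per run, and also with sufficiently many. Thus increasing the Monte Carlo size can turn a stable algorithm into a divergent one.

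If $z_1$ is regarded as a parameter and $z_2$ as missing data, the mean of $q_{1,k}$ is exactly the M-step of Monte Carlo EM. Theorem 3 therefore also holds for warm-started Monte Carlo EM with fixed $N$.

### 3.2 Example 2: Many Small Blocks

Instability does not require large blocks. Let $\Lambda=(1-s)I_d+s\mathbf 1\mathbf 1^\top$, now with $s\uparrow1$. Each root of $1+s\sum_{j=1}^{d-1}\omega^{-j}=0$ gives an eigenvalue $\zeta=\omega^d$ of the Gauss–Seidel matrix, with
$$1-\zeta=\zeta\,\frac{1-s}s\,(1-\omega^{-1}).$$
One root tends to $e^{2\pi\mathrm i/d}$. For this root, $v=1-\zeta\to0$ and $\operatorname{Re}v/|v|\to\sin(\pi/d)$. Also,
$$\gamma_N(1-v)=1+\tfrac{N-1}2|v|-\tfrac{N+1}2\operatorname{Re}v+O(|v|^2).$$
Hence Theorem 2(iii) applies, for $s$ near one, whenever $\sin(\pi/d)<(N-1)/(N+1)$. Four-dimensional blocks suffice for $N=10$, and ten-dimensional blocks suffice for any $N\ge2$.

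## 4 Discussion

The inner chains of MC-CAVI need not mix within an iteration, but the choice of kernel matters. In the settings studied here, reversibility prevents the lag between report and state from being amplified. Invariance alone does not, even for Gaussian targets. Our examples are worst-case constructions and do not imply that the runs of Ye et al. (2019) were unstable. They do give a reason to symmetrise the sweep or to use random restart, both of which are inexpensive.

Theorem 1 concerns exact Langevin transitions, and we have not optimised its dependence on $\kappa$ and $b$. For other reversible kernels on non-Gaussian targets, our guarantee is local and concerns the noise-free recursion. Whether a global bound holds for random-scan Gibbs kernels remains open.

## Appendix A. Proof of Lemma 1

In Appendices A and B we rescale space and time so that $\alpha=1$.

Let $q\propto e^{-f}$ on $\mathsf S_i$, and $G=\mathrm{KL}(\cdot\mid q)$. The law $\mu_t$ of the reflected diffusion is the Wasserstein gradient flow of $G$ (Ambrosio et al., 2008, Chapter 11; Ambrosio et al., 2009). We use the following standard consequences. The curve is continuous on $[0,\infty)$. On $(0,\infty)$ it is locally absolutely continuous and $G(\mu_t)<\infty$. For each $\nu$ with $G(\nu)<\infty$, and almost every $t$,
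$$\tfrac12\tfrac d{dt}W^2(\mu_t,\nu)+\tfrac12W^2(\mu_t,\nu)\le G(\nu)-G(\mu_t).\tag{3}$$
With $|\dot\mu|$ the metric speed, for $0<t<s$,
$$G(\mu_t)-G(\mu_s)=\int_t^s|\dot\mu_u|^2du\ge\frac{W^2(\mu_t,\mu_s)}{s-t}.\tag{4}$$
Two flows contract in $W$ by the factor $e^{-t}$. Finally, $q$ has total variance at most $m_i$, and satisfies the Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014),
$$W^2(\mu,q)\le2G(\mu)\le\int|\nabla\log(\mu/q)|^2d\mu.\tag{5}$$

To prove the lemma, put $\phi(t)=W^2(\mu_t,\mu_T)$. By (3) and (4), $\phi'(t)\le-2\phi(t)/(T-t)$ almost everywhere. So $\phi(t)/(T-t)^2$ is non-increasing on $(0,T)$, and continuity at zero gives the claim. ∎

We record one more consequence. Apply (3) on $[t,s]$ with $\nu=\mu_t$, and bound its right side by $G(\mu_t)-G(\mu_s)$. Gronwall's inequality gives
$$G(\mu_t)-G(\mu_s)\ge\tfrac12W^2(\mu_t,\mu_s),\qquad0<t\le s.\tag{6}$$

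## Appendix B. Proof of Theorem 1

Put $T=Nh$, so that $T\ge2N_e$. The letter $C$ denotes constants bounded by a fixed power of $2\kappa b$. Let $z^*$ be the mean of $q^*$, and $f_i^*=\int V\,dq^*_{-i}$.

### B.1 Comparison Flows

For a sampled block, let $\mu_{i,k}(t)$, $0\le t\le T$, be the flow for the realised potential $f_{i,k}$, with
$$\mu_{i,1}(0)=\delta_{X_{i,0}},\qquad\mu_{i,k+1}(0)=\mu_{i,k}(T).$$
In the noise-free case, start from $\nu_{i,0}$ instead. For $i\in\mathcal I$, take the stationary flow $\mu_{i,k}(t)=q_{i,k}$. Set
$$\bar\mu_{i,k}=\frac1N\sum_{n=1}^N\mu_{i,k}(nh),\qquad\tilde\mu_{i,k}=\frac1T\int_0^T\mu_{i,k}(t)\,dt .$$
Define $\bar f_{i,k}$ as $f_{i,k}$, with each $\hat\mu$ replaced by the corresponding $\bar\mu$. Let $\tilde f_{i,k}$ be the integral of $V$ against $\prod_{j\ne i}\tilde\mu_{j,k}$.

Couple $\mu_{i,k}(0)$ and $q_i^*$ optimally. Evolve the two components under the potentials $f_{i,k}$ and $f_i^*$, with a common Brownian motion. Let $\pi_{i,k}$ be their joint law at a uniform time in $[0,T]$. Its marginals are $\tilde\mu_{i,k}$ and $q_i^*$.

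With $t^+=h\lceil t/h\rceil$, define
$$g_k=N^{-b}\sum_{n_1,\dots,n_b=1}^N\Delta\Big(\prod_i\mu_{i,k}(n_ih)\Big)\ge0,\qquad B_{i,k}=\int|x-y|^2\,\pi_{i,k}(dx,dy),$$
$$A_{i,k}=\frac1T\int_0^T\Big\{\frac1N\sum_nW^2\big(\mu_{i,k}(t),\mu_{i,k-1}(nh)\big)+W^2\big(\mu_{i,k}(t),\mu_{i,k}(t^+)\big)\Big\}dt\quad(k\ge2).$$
Let $A_k$ and $B_k$ be the sums over $i$. The average lag of a run is $u_{i,k}=N^{-1}\sum_nW(\mu_{i,k}(nh),\mu_{i,k}(T))$. Put
$$U_k=\sum_{i\notin\mathcal I}u_{i,k}^2,\qquad R_k=\frac12\sum_{i\notin\mathcal I}W^2(\mu_{i,k}(T),q_i^*).$$

By convexity of $W^2$, both $\bar\mu_{i,k}$ and $\bar\mu_{i,k-1}$ are within $A_{i,k}^{1/2}$ of $\tilde\mu_{i,k}$, which is within $B_{i,k}^{1/2}$ of $q_i^*$. All four measures therefore have second moment about $z_i^*$ at most $3(m+A_k+B_k)$. Moreover,
$$\sup|\nabla\bar f_{i,k}-\nabla\tilde f_{i,k}|^2\le\kappa^2A_k,\qquad\sup|\nabla\tilde f_{i,k}-\nabla f_i^*|^2\le\kappa^2B_k,\tag{7}$$
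$$\frac1T\int_0^TW^2(\mu_{i,k}(t),q_i^*)\,dt\le B_{i,k},\qquad\frac1N\sum_nW^2(\mu_{i,k}(nh),q_i^*)\le2(A_{i,k}+B_{i,k}).\tag{8}$$

### B.2 The Sampling Error

**Lemma 3.** *For $k\ge2$ and $\eta\in(0,1]$, there is a random variable $\Gamma_k\ge0$ such that, for all $i$ and $x$,*
$$|\nabla f_{i,k}(x)-\nabla\bar f_{i,k}(x)|^2\le\Gamma_k+\eta|x-z_i^*|^2,\tag{9}$$
$$\mathbb E\Gamma_k\le Cm\frac{\log(2/\eta)}{1+N_e}+C\eta\,\mathbb E(m+A_k+B_k).$$

*Proof.* Fix a sampled block $j$, and let $X$ be its concatenated diffusion path. Let $X'$ have the same start and the same potentials, but an independent Brownian motion. Given the entire algorithm, the marginal laws of $X'$ are the comparison flows. Reflection in a convex set cannot increase distances (Tanaka, 1979). So the drift of $|X-X'|^2$ is at most $-2|X-X'|^2+4m_j$, and $\mathbb E|X-X'|^2\le2m_j$ at all times. For every run $l$, this gives
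$$\mathbb EW^2(\hat\mu_{j,l},\bar\mu_{j,l})\le2m,\qquad\mathbb EW^2(\delta_{X_{j,l-1}},\mu_{j,l}(0))\le2m.\tag{10}$$

Define $\xi(z)=\int\nabla V(x,z_{-j})\,(\hat\mu_{j,l}-\bar\mu_{j,l})(dx)$. We claim that, for all $z\in\mathbb R^m$ simultaneously,
$$|\xi(z)|^2\le\Xi+\eta b^{-2}|z-z^*|^2,\qquad\text{where }\ \mathbb E\,\Xi\le Cm\frac{\log(2/\eta)}{1+N_e}.\tag{11}$$
If $N_e<1$, take $\Xi=\kappa^2W^2(\hat\mu_{j,l},\bar\mu_{j,l})$ and use (10).

Suppose $N_e\ge1$. Write $\xi=\xi_0+\xi_1$, where $\xi_0$ is the conditional mean given the history before the run. Contraction of the flows, $\sum_{n\ge1}e^{-nh}\le1/h$ and (10) give
$$\mathbb E\sup|\xi_0|^2\le2\kappa^2m/T^2\le\kappa^2m/N_e .$$

Shifting the Brownian path of the run by $\int_0^\cdot v_s\,ds$ moves $X_t$ by at most $\sqrt2\int_0^te^{-(t-s)}|v_s|\,ds$. Also,
$$\int_0^T\Big(\sum_{n:\,nh\ge s}e^{-(nh-s)}\Big)^2ds\le\frac N2\coth(h/2).$$
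So the run average of a 1-Lipschitz function moves by at most $N_e^{-1/2}\|v\|_{L^2}$. By Gaussian concentration on Wiener space, for fixed $z$ and $\theta\in\mathbb R^m$,
$$\mathbb Ee^{\langle\theta,\xi_1(z)\rangle}\le e^{\sigma^2|\theta|^2/2},\qquad\sigma^2=\kappa^2/N_e .$$
Averaging over $\theta\sim\mathrm N(0,I/(2\sigma^2))$ gives $\mathbb E\exp\{|\xi_1(z)|^2/(4\sigma^2)\}\le2^{m/2}$.

We make this uniform in $z$ by Gaussian smoothing, as in Catoni and Giulini (2017). Put $r^2=8\sigma^2b^2/\eta$ and
$$Z=\log\int\exp\{|\xi_1|^2/(4\sigma^2)\}\,d\mathrm N(z^*,r^2I).$$
Jensen's inequality gives $\mathbb EZ\le m$. Since $\xi_1$ is $2\kappa$-Lipschitz, the variational formula for relative entropy yields
$$\begin{aligned}|\xi_1(z)|^2&\le8\sigma^2m+2\int|\xi_1|^2\,d\mathrm N(z,I/N_e)\\&\le8\sigma^2\Big\{m+Z+m\log(r\sqrt{N_e})+\frac{|z-z^*|^2}{2r^2}\Big\}.\end{aligned}$$
As $r^2N_e=8\kappa^2b^2/\eta$ and $|\xi|^2\le2|\xi_0|^2+2|\xi_1|^2$, this proves (11).

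Now replace the measures $\hat\mu$ by $\bar\mu$ one at a time. This writes $\nabla f_{i,k}(x)-\nabla\bar f_{i,k}(x)$ as a sum of at most $b$ terms. Each is the $i$th component of a field $\xi$ from sweep $k$ or $k-1$, evaluated at $z_i=x$ and integrated against a product of measures $\hat\mu$ and $\bar\mu$ from those sweeps. By (10), the expected second moments of these measures about $z^*$ are at most $C\,\mathbb E(m+A_k+B_k)$. The Cauchy–Schwarz inequality and (11) complete the proof. ∎

### B.3 Four Pathwise Inequalities

Fix $\eta\le1/12$ and $k\ge2$, and put $\varepsilon_k=\Gamma_k+\eta(m+A_k+B_k)$. In the noise-free case, (9) holds with $\Gamma_k=\eta=0$, so $\varepsilon_k=0$. Write $G_i=\mathrm{KL}(\cdot\mid q_{i,k})$.

Integrating (7) and (9) along the segments of an optimal coupling gives
$$\Big|\int(f_{i,k}-\bar f_{i,k})\,d(\bar\mu_{i,k}-\bar\mu_{i,k-1})\Big|\le C\sqrt{A_k\varepsilon_k},\tag{12}$$
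$$\Big|\int(f_{i,k}-f_i^*)\,d(\bar\mu_{i,k}-q_i^*)\Big|\le C(A_k+B_k+\varepsilon_k).\tag{13}$$

*Step 1: descent with a lag correction.* Integrate (3) over $[0,T]$ with $\nu=\mu_{i,k-1}(nh)$, and average over $n$. Applying (6) with $s=t^+$, we obtain
$$\frac1N\sum_n\big\{G_i(\mu_{i,k}(nh))-G_i(\mu_{i,k-1}(nh))\big\}+\frac12A_{i,k}\le\frac{I_i}T,\tag{14}$$
where
$$I_i=\frac1{2N}\sum_n\big\{W^2(\mu_{i,k}(0),\mu_{i,k-1}(nh))-W^2(\mu_{i,k}(T),\mu_{i,k-1}(nh))\big\}.$$
For an exact block, $I_i=0$. For a sampled block, let $D=W(\mu_{i,k}(0),\mu_{i,k}(T))$, and let $d_n$ be the first distance in the $n$th summand. The second distance is at least $|D-d_n|$, and the $d_n$ average to $u_{i,k-1}$. Lemma 1 gives $u_{i,k}\le D/2$. Therefore
$$I_i\le Du_{i,k-1}-\tfrac12D^2\le u_{i,k-1}^2-\tfrac14D^2\le u_{i,k-1}^2-u_{i,k}^2 .$$

Pass from $g_{k-1}$ to $g_k$ one block at a time. The increment for block $i$ is the first term of (14), plus $\int(\bar f_{i,k}-f_{i,k})\,d(\bar\mu_{i,k}-\bar\mu_{i,k-1})$. By (12) and Young's inequality,
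$$g_k-g_{k-1}+\tfrac14A_k\le(U_{k-1}-U_k)/T+C\varepsilon_k.\tag{15}$$

*Step 2: distance to the maximiser.* Differentiate the squared distance in the coupling that defines $\pi_{i,k}$. The reflection terms are non-positive, so
$$\sum_i\int\langle\nabla f_{i,k}(x)-\nabla f_i^*(y),x-y\rangle\,d\pi_{i,k}\le(R_{k-1}-R_k)/T .$$
Exact blocks contribute zero on the right, since their flows are constant. With $\tilde f_{i,k}$ in place of $f_{i,k}$, the left side equals
$$\int\langle\nabla V(x)-\nabla V(y),x-y\rangle\,d\prod_i\pi_{i,k}\ge B_k .$$
By (7) and (9), this replacement costs at most $C\sqrt{B_k(A_k+\varepsilon_k)}$. Hence
$$\tfrac12B_k\le(R_{k-1}-R_k)/T+C(A_k+\varepsilon_k).\tag{16}$$

*Step 3: the ELBO of the flows.* For a product law $\mu$, couple $Y\sim\mu$ and $Y^*\sim q^*$ optimally, independently across blocks. Smoothness of $V$ gives
$$\mathbb E[V(Y)-V(Y^*)]\le\sum_i\mathbb E\langle\nabla f_i^*(Y_i^*),Y_i-Y_i^*\rangle+\tfrac\kappa2W^2(\mu,q^*).$$
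By convexity, the $i$th summand is at most $\int f_i^*\,d(\mu_i-q_i^*)$. Adding the entropies, we get
$$\Delta(\mu)\le\sum_i\big\{\mathrm{KL}(\mu_i\mid q_i^*)+\tfrac\kappa2W^2(\mu_i,q_i^*)\big\}.\tag{17}$$
Next,
$$\mathrm{KL}(\mu_i\mid q_i^*)=G_i(\mu_i)-G_i(q_i^*)+\int(f_i^*-f_{i,k})\,d(\mu_i-q_i^*).$$
Since $G_i$ decreases along the flow, (3) with $\nu=q_i^*$ gives
$$\sum_i\frac1N\sum_n\{G_i(\mu_{i,k}(nh))-G_i(q_i^*)\}\le(R_{k-1}-R_k)/T .$$
Combining these facts with (8) and (13) yields
$$g_k\le(R_{k-1}-R_k)/T+C(A_k+B_k+\varepsilon_k).\tag{18}$$

*Step 4: the output.* By (5), (7) and (9),
$$W^2(q_{i,k},q_i^*)\le2\,\mathrm{KL}(q_{i,k}\mid q_i^*)\le C(A_k+B_k+\varepsilon_k)+6\eta W^2(q_{i,k},q_i^*).$$
The last term can be absorbed, because $\eta\le1/12$. Contraction towards $q_{i,k}$ gives, for $t\le T$,
$$W(\mu_{i,k}(T),q_i^*)\le W(\mu_{i,k}(t),q_i^*)+2W(q_{i,k},q_i^*).$$
Using (8) and (17), we conclude that
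$$\Delta(q^{(k)})+U_k+R_k\le C(A_k+B_k+\varepsilon_k).\tag{19}$$

### B.4 Conclusion

All these quantities have finite expectations. For the second moments, this follows by induction from (5), (10), contraction and the bound $\sup|\nabla f_{i,k}-\nabla f_i^*|\le\kappa W(\hat\mu_{-i},q_{-i}^*)$. Using that bound in Step 3 also gives $\mathbb Eg_k<\infty$ for all $k\ge1$.

Add to (18) a multiple of (16) large enough to absorb $B_k$. Then add a multiple of (15) large enough to absorb $A_k$. This produces constants $1\le c_1,c_2,c_3\le C$ such that
$$\Psi_k=\mathbb E\big[c_1(g_k+U_k/T)+c_2R_k/T\big],\qquad D_k=\mathbb E[g_k+A_k+B_k]$$
satisfy $\Psi_k+D_k\le\Psi_{k-1}+c_3\mathbb E\varepsilon_k$.

Let $\delta=m\log(2+N_e)/(1+N_e)$, or $\delta=0$ in the noise-free case. In Lemma 3 take $\eta=\eta_0/(1+N_e)$, with $\eta_0$ a sufficiently high inverse power of $2\kappa b$. Then $c_3\mathbb E\varepsilon_k\le D_k/2+C\delta$. By (19) and $w\ge\max(1,1/T)$,
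$$\Psi_k+\tfrac12D_k\le\Psi_{k-1}+C\delta,\qquad\Psi_k\le Cw(D_k+\delta),\qquad\mathbb E\,\Delta(q^{(k)})\le C(D_k+\delta).$$
The first two inequalities give $\Psi_k\le\Psi_1e^{-(k-1)/(Cw)}+Cw\delta$. The first and third give
$$\sum_{l=k+1}^{k+w}\mathbb E\,\Delta(q^{(l)})\le C(\Psi_k+w\delta).$$
Dividing by $w$ proves the theorem. ∎

## Appendix C. Proof of Lemma 2

*Part (i).* Let $x_i$ be the state and $y_i$ the reported mean, with $x_i=y_i$ for exact blocks. Then $q_{i,k}=\mathrm N(c_i,I)$ with $c_i$ as in (1), and
$$s_k=\mathcal Ms_{k-1}+e_k,$$
where the $e_k$ are i.i.d. centred Gaussian vectors. If $\mathcal M$ has spectral radius less than one, the limit law is that of $\sum_{j\ge0}\mathcal M^je_{j+1}$. Coupling with common innovations gives the geometric rate.

Now suppose that $N\ge2$ and $\ell\mathcal M=\lambda\ell$, with $\ell\ne0$ and $|\lambda|>1$. We first show that $\ell e_k$ is not almost surely zero. In a sampled block, the last innovation enters $x_i'$ with coefficient $I$ and does not enter $Ny_i'-x_i'$. The preceding innovation enters $Ny_i'-x_i'$ with coefficient $I$. The innovations are non-degenerate, so they can place $(x_i',y_i')$ anywhere, in particular at zero.

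If $\ell e_k$ vanished almost surely, we would therefore have $\ell\mathcal M=\ell\mathcal M_0$, where $\mathcal M_0$ is the sweep that resets the sampled blocks to zero. But $\mathcal M_0^k\to0$, since after one sweep it is the block Gauss–Seidel iteration for a principal submatrix of $Q$. This contradicts $|\lambda|>1$.

It follows that $\lambda^{-k}\ell s_k$ converges almost surely to $\ell s_0+\sum_{j\ge1}\lambda^{-j}\ell e_j$. This is a non-constant Gaussian variable, so it is almost surely non-zero. Hence $\liminf|s_k|^{1/k}\ge|\lambda|$.

The innovations grow subexponentially and $\|K_i^N\|<1$. So (1) forces the vector $c^{(k)}$ of variational means to satisfy $\limsup|c^{(k)}|^{1/k}\ge|\lambda|$. Finally, $\Delta(q^{(k)})=\frac12\langle c^{(k)},Qc^{(k)}\rangle$.

*Part (ii).* Write $\nu_i=(1+x_i)q_i^*$ and $\hat\mu_i=(1+y_i)q_i^*$. Since $V$ is bounded, step 1 of the algorithm gives, in the supremum norm,
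$$q_i/q_i^*=1-\sum_{j\ne i}Q_{ij}y_j+O(\|y\|^2).$$
Invariance gives $\nu_iP_{i,q_i}^n=q_i+(\nu_i-q_i)P_{i,q_i}^n$. By the assumed continuity, a sweep is therefore Fréchet differentiable at $(x,y)=0$, with derivative $\mathcal M$. The claim follows on choosing an equivalent norm in which $\mathcal M$ is a strict contraction. ∎

## Appendix D. Proof of Theorem 2

*Parts (i) and (ii).* Write $a=a_N(\zeta)$ and $r=\zeta^N$. For $\zeta\in(-1,1)$ we have $\gamma_N=\max(|r|,|2a-r|)$, and
$$1-(2a-r)=\frac1N\Big\{1-r+\sum_{n=1}^{N-1}(1-\zeta^n)(1-\zeta^{N-n})\Big\}>0,$$
$$1+(2a-r)=(1-r)\Big\{1+\frac{2\zeta}{N(1-\zeta)}\Big\}>0 .$$
So $\gamma_N<1$ on $(-1,1)$, which proves the assertion about reversible kernels.

Next, $\gamma_1(\zeta)=|\zeta|$. If $|\zeta|\le e^{-1/\tau}$ and $u=N/\tau\ge2$, then $|a|<(1-e^{-u})/u$, so $\gamma_N\le2|a|+|r|<1$. In case (ii), therefore, $\gamma_N<1$ on the closed disc of radius $\|K_i\|$.

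Fix $|\lambda|\ge1$. Wherever $\gamma_N<1$, the rational function
$$\psi(\zeta)=\frac a{1+\lambda^{-1}(a-r)}$$
has non-zero denominator and modulus less than one. Hence $\|\psi(K_i)\|<1$. In case (i) this follows from the spectral theorem. In case (ii) it follows from von Neumann's inequality, $\|\psi(K)\|\le\max_{|\zeta|\le\|K\|}|\psi(\zeta)|$.

Let $\mathsf A$ and $\mathsf R$ be block diagonal, with blocks $a_N(K_i)$ and $K_i^N$. The operators $Q_{ij}$, $i\ne j$, are Hilbert–Schmidt. So $\mathcal M$ is a compact perturbation of $(x,y)\mapsto(\mathsf Rx,\mathsf Ax)$, which has spectral radius less than one. By the Fredholm alternative, it suffices to exclude eigenvalues with $|\lambda|\ge1$.

We adapt the classical energy argument for Gauss–Seidel. As a function of the block being updated, $\langle y,Qy\rangle$ equals $\|y_i-c_i\|^2$ plus a constant. Therefore
$$\langle y',Qy'\rangle-\langle y,Qy\rangle=\|y'-c\|^2-\|y-c\|^2.\tag{20}$$
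Suppose $(x',y')=\lambda(x,y)$, and put $d=x-c$. Then
$$y'-c=\mathsf Ad,\qquad y-c=\{I+\lambda^{-1}(\mathsf A-\mathsf R)\}d,$$
so $y_i'-c_i=\psi(K_i)(y_i-c_i)$. The left side of (20) is non-negative, which forces $y=c$, and hence $d=0$. Thus $x=y=y'=c$, and (1) gives $Qy=0$. So $x=y=0$.

*Part (iii).* Let $Kv=\zeta v$, with $v\ne0$ and $\gamma_N(\zeta)>1$. Then $0<|a|<1$, and $\lambda_*=(r-a)/(1-|a|)$ has modulus greater than one. By continuity of eigenvalues, it suffices to treat the matrix $\mathcal M$ at $\varrho=1$.

Choose $b$th roots of unity $\omega_b\to a/|a|$, and a branch of the logarithm near $\lambda_*$. The functions
$$\lambda\mapsto\lambda\big(1-a\,\omega_b^{-1}\lambda^{-1/b}\big)-(r-a)$$
converge uniformly near $\lambda_*$ to $(1-|a|)(\lambda-\lambda_*)$. By Hurwitz's theorem, for every large $b$ there is a zero $\lambda$ with $|\lambda|>1$. Put $\omega=\omega_b\lambda^{1/b}$ and $d_n=\omega^nv$, $n\in\mathbb Z$. Then $\omega^b=\lambda$, and
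$$d_n=a\,d_{n-1}-(a-r)\,d_{n-b}.\tag{21}$$
This is a complex version of the delay equation of Clark (1976).

Let update $n$ act on block $n$ modulo $b$, and set
$$x_n=-\frac{1-r}{1-\lambda^{-1}}\,d_n,\qquad c_n=x_{n-b}-d_n,\qquad y_n=c_n+ad_n .$$
Then $x_n=c_n+rd_n$, so the last two equations of (1) hold. The first requires that $E_n=c_n+\sum_{j=1}^{b-1}y_{n-j}$ vanish. By (21),
$$E_n-E_{n-1}=(y_{n-1}-c_{n-1})-(y_{n-b}-c_n)=ad_{n-1}-d_n-(a-r)d_{n-b}=0 .$$
Since also $E_n=\omega E_{n-1}$ and $\omega\ne1$, we get $E_n=0$. Thus $\lambda$ is an eigenvalue of $\mathcal M$.

*Part (iv).* Let $K$ be $e^{-1/\tau}$ times the planar rotation by $\pi/N$, and put $u=N/\tau\le0.48$. At $\zeta=e^{-1/\tau+\mathrm i\pi/N}$ we have $r=-e^{-u}$. Pairing the terms $n$ and $N-n$ gives
$$\operatorname{Im}a\ge e^{-u/2}N^{-1}\cot\frac{\pi}{2N}\ge\tfrac12e^{-u/2}.$$
As $r$ is real, $\gamma_N=|a|+|r-\bar a|\ge|r+2\mathrm i\operatorname{Im}a|$. Hence $\gamma_N^2\ge e^{-2u}+e^{-u}>1$. ∎

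## Appendix E. Proof of Proposition 1

*Part (i).* As a function of $\hat\mu_i$, the ELBO equals $-\mathrm{KL}(\hat\mu_i\mid q_{i,k})$ plus a constant. The update applies to $\hat\mu_i$ the $q_{i,k}$-invariant kernel $N^{-1}\sum_nP_{i,q_{i,k}}^n$. This cannot increase the divergence.

*Part (ii).* Here constants may depend on $Q$. Put $\rho=\max_i\|K_i\|$, and consider a sweep after the first. Let $H$ and $H'$ be the values of $\int z^\top Qz\,d\prod_i\hat\mu_i$ before and after it. Let $J$ and $J'$ be the values of $\sum_i\int|z_i-c_i|^2d\hat\mu_i$ for the old and new reports. As in (20), $H'-H=J'-J$. Each run starts from a draw from the old report, so
$$\mathbb EJ'\le\rho^2\,\mathbb EJ+m .$$

By (1), $(Qy)_i=y_i-c_i-\sum_{j<i}Q_{ij}(y_j'-y_j)$. Also, $H$ equals $\langle y,Qy\rangle$ plus the total variance of the old reports, and that variance is at most $J$. So $H\le C(J+J')$ for some $C\ge1$. Combining these facts,
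$$\mathbb EH'\le\Big(1-\frac{1-\rho^2}{2C}\Big)\mathbb EH+2m .$$
Thus $\mathbb EH$ stays bounded. Since $\Delta(q^{(k)})$ is at most a constant multiple of $H+H'$, the claim follows. ∎

## Appendix F. Proof of Theorem 3

Let $K$ be the Gauss–Seidel matrix of $\Lambda$. If block 2 reports the mean $y$, then block 1 has mean $-\varrho y$, and the next factor for block 2 has mean $ty$, where $t=\varrho^2$. Along an eigenvector of $K$ with eigenvalue $\zeta$, the pair $(x,y)$ of block 2 evolves by
$$M(\zeta,t)=\begin{pmatrix}r&t(1-r)\\a&t(1-a)\end{pmatrix},\qquad r=\zeta^N,\quad a=a_N(\zeta).$$
Its characteristic polynomial is $\lambda^2-\{r+t(1-a)\}\lambda+t(r-a)$.

Take $\zeta_0=e^{3\pi\mathrm i/(2N)}$, for which
$$r=-\mathrm i,\qquad a=\frac{1+\mathrm i}{2N}\Big(-1+\mathrm i\cot\frac{3\pi}{4N}\Big).$$
At $t=0$ the root $\lambda=r$ is simple and has modulus one. For $N\ge2$, it satisfies
$$\frac d{dt}\log|\lambda|\Big|_{t=0}=\operatorname{Re}\frac{a(1-r)}{r^2}=\frac1N\cot\frac{3\pi}{4N}>0 .$$
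So, for each small $t>0$, the matrix $M(\zeta,t)$ has spectral radius greater than one for all $\zeta$ near $\zeta_0$. It remains to show that $d$ and $\epsilon$ can be chosen so that $K$ has an eigenvalue arbitrarily close to $\zeta_0$.

Take unit vectors $e,u\in\mathbb R^3$ with $\langle e,u\rangle=s$. Let $\mathsf O$ be the rotation by $2\pi/d$ about $e$, and let $U$ have columns $u_j=\mathsf O^ju$, $1\le j\le d$. Then $\Lambda=U^\top U+\epsilon I$, and $U$ has rank three for $d\ge3$.

The matrix $K$ extends continuously to $\epsilon=0$. There, the update of co-ordinate $j$ acts on $Uz_2$ as the projection $\Pi_j=I-u_ju_j^\top$. So $UK=\Pi_d\cdots\Pi_1U$, and every eigenvalue of $\Pi_d\cdots\Pi_1$ is an eigenvalue of $K$.

Put $\Pi=I-uu^\top$. Since $\Pi_j=\mathsf O^j\Pi\mathsf O^{-j}$ and $\mathsf O^d=I$, we have $\Pi_d\cdots\Pi_1=(\Pi\mathsf O^{-1})^d$. For a unit vector $v\perp u$, we have $\Pi(e\times v)=s\,u\times v$, and hence
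$$\Pi\mathsf O^{-1}v=v-\frac{2\pi s}d\,u\times v+O(d^{-2}).$$
On the plane $u^\perp$, the product therefore converges as $d\to\infty$ to the rotation by $-2\pi s=3\pi/(2N)-2\pi$. This rotation has eigenvalue $\zeta_0$. Choosing first $d$ large and then $\epsilon$ small proves instability, and Lemma 2(i) gives almost sure divergence. ∎
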